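\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\PK}{{\rm P}_{\mathcal K}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{After a Lorentz boost, the semi-smooth Newton method solves every symmetric positive definite second order cone complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

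\begin{abstract}
\noindent Bello Cruz, Ferreira, N\'emeth and Prudente conjectured that the undamped semi-smooth Newton method for the equation $\PK(x)+Tx=b$, where $\K$ is the second order cone, converges whenever $T$ is symmetric and positive definite. We show that the conjecture is false, but that it becomes true in suitable coordinates. The method converges from every starting point if the axis of the cone is an eigenvector of $T$ and $b_1\le 0$, and neither hypothesis can be dropped. Every linear second order cone complementarity problem with a symmetric positive definite matrix can be brought to this form by means of an explicit automorphism of the cone. Thus the method solves all these problems with full steps and no safeguard, whatever their condition number. The convergence is Q-quadratic, and the number of iterations is bounded independently of the dimension and of the starting point.
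\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The subject of this paper is the projection equation
\begin{equation}\label{eq:main}
\PK(x)+Tx=b,
\end{equation}
where $n\ge2$, $b\in\R^n$, the matrix $T\in\R^{n\times n}$ is symmetric and positive definite, and $\PK$ is the Euclidean projection onto the {\it second order cone}
$$
\K:=\left\{x=(x_1,y)\in\R\times\R^{n-1}~:~\|y\|\le x_1\right\}.
$$
Its main application is the {\it linear second order cone complementarity problem (LSOCCP)}: given $M\in\R^{n\times n}$ and $q\in\R^n$, find $p\in\R^n$ with
\begin{equation}\label{eq:lcp}
p\in\K,\qquad Mp+q\in\K,\qquad \lng Mp+q,p\rng=0.
\end{equation}
For symmetric positive definite $M$, this amounts to minimizing $\frac12\lng Mp,p\rng+\lng q,p\rng$ over $\K$.

Bello Cruz, Ferreira, N\'emeth and Prudente \cite{BFNP} applied the semi-smooth Newton method of \cite{QiSun} to \eqref{eq:main}. It takes the form
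\begin{equation}\label{eq:newton}
[V^k+T]x^{k+1}=b,\qquad V^k\in\partial_B\PK(x^k),\qquad k=0,1,\ldots.
\end{equation}
They proved global linear convergence when $\|T^{-1}\|<1$. For \eqref{eq:lcp}, they multiplied the data by a parameter $\beta>0$ and obtained global linear convergence when the condition number of $M$ is less than $3$. In their experiments the method converged in a few iterations even with $\|T^{-1}\|$ in the thousands. This led them to conjecture that it converges for every symmetric positive definite $T$ \cite[Sections 4 and 5]{BFNP}. They also asked for a proof that the rate is better than linear, and whether the approach extends to symmetric cones.

The global results of \cite{BFNP} were extended to closed convex cones in \cite{ABH24}, still under norm conditions (see also Remark~\ref{r:abh}). For the nonnegative orthant, where the iteration goes back to \cite{BrugnanoCasulli}, the method may cycle \cite{BenGharbiaGilbert}, and the analogous conjecture is true for $n\le2$ and false for $n=3$ \cite{ABH22}. This does not decide the case of $\K$, which has rank two in every dimension. Other methods for \eqref{eq:lcp} are known to converge globally, such as interior point methods \cite{MonteiroTsuchiya} and methods that search for a scalar multiplier using the pencil $M-\lambda\diag(1,-\Id)$, see \cite{ZhangYang,WLZL}. Our concern is whether the plain iteration \eqref{eq:newton} needs any globalization at all.

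We show that the answer depends on the coordinates in which the problem is written. Let $\e:=(1,0)$ be the axis of $\K$.
\begin{itemize}
\item[(i)] If $\e$ is an eigenvector of $T$ and $b_1\le0$, then \eqref{eq:newton} converges Q-quadratically from every starting point, with no restriction on the eigenvalues of $T$. A relative error $\varepsilon$ is reached in ${\rm poly}(\|T^{-1}\|)+\log_2\log_2(1/\varepsilon)$ iterations (Theorem~\ref{th:global}).
\item[(ii)] Every problem \eqref{eq:lcp} with $M$ symmetric positive definite reduces to (i) if the parameter $\beta$ of \cite{BFNP} is combined with a Lorentz boost (Theorem~\ref{th:lcp}). This removes the restriction on the condition number. The boost depends only on $M$ and need not be computed exactly.
\item[(iii)] The conjecture as stated is false for every $n\ge3$. The method can cycle if either hypothesis of (i) is omitted (Examples~\ref{ex:three} and~\ref{ex:four}). Moreover, the polynomial in (i) cannot be replaced by a function growing more slowly than $\|T^{-1}\|^{1/3}$ (Example~\ref{ex:slow}).
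\end{itemize}
The proof of (i) is not a contraction argument. We attach to each radius $a$ a potential, defined coordinatewise in an eigenbasis of $T$, and use it to show that the component $y$ of the iterates leaves the ball of radius $a$ for good. The radius can be increased repeatedly until an iterate is close to the solution.

The paper is arranged as follows. Sections~\ref{sec:not} and~\ref{sec:proj} collect notation and facts about $\PK$. Section~\ref{sec:newton} contains the convergence theorems for \eqref{eq:newton} and the examples. Section~\ref{sec:lcp} deals with \eqref{eq:lcp}, and Section~\ref{sec:final} closes with some remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notations and preliminaries}\label{sec:not}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Id$ for the identity matrix, and $\alpha^+:=\max\{\alpha,0\}$. All constants implied by $O(\cdot)$ are absolute. The {\it B-subdifferential} $\partial_B\PK(x)$ consists of the limits of the Jacobians of $\PK$ along sequences of points of differentiability tending to $x$. The graph of $\partial_B\PK$ is closed. Since $\K$ is self-dual, Moreau's theorem \cite{Moreau} gives
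\begin{equation}\label{eq:moreau}
x=\PK(x)-\PK(-x),\qquad \lng\PK(x),\PK(-x)\rng=0 .
\end{equation}
In particular, $V\in\partial_B\PK(x)$ if and only if $\Id-V\in\partial_B\PK(-x)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Properties of the projection mapping}\label{sec:proj}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The space $\R^n$ is covered by $\K$, $-\K$ and $\D:=\{(x_1,y)\ne0:|x_1|\le\|y\|\}$. For $x=(x_1,y)\in\D$ we set
$$
r:=\|y\|,\qquad w:=\frac yr,\qquad \theta:=\frac{x_1+r}{2r}\in[0,1],
$$
and
$$
G(x):=G(w,\theta):=\frac12\begin{bmatrix}1&w^\top\\ w&ww^\top\end{bmatrix}+\theta\begin{bmatrix}0&0\\0&\Id-ww^\top\end{bmatrix}.
$$
Given a second point $x'=(x_1',y')$, we put $r':=\|y'\|$ and split $y'$ along $w$:
\begin{equation}\label{eq:split}
y'=tw+z,\qquad t:=\lng w,y'\rng\le r',\qquad \lng w,z\rng=0.
\end{equation}
With this notation,
\begin{equation}\label{eq:Gx}
G(x)x'=\left(\frac{x_1'+t}2,\ \frac{x_1'+t}2\,w+\theta z\right).
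\end{equation}
The following facts are taken from \cite[Lemmas 3--6]{BFNP} and \cite[Lemmas 2.5, 2.6 and 2.8]{KFF}.

\begin{lemma}\label{l:proj}
The projection $\PK(x)$ equals $x$ on $\K$, $0$ on $-\K$, and $\theta(r,y)$ on $\D$. If $V\in\partial_B\PK(x)$, then one of the following holds: $V=\Id$ and $x\in\K$; $V=0$ and $x\in-\K$; $V=G(x)$ and $x\in\D$; or $x=0$ and $V=G(w,\theta)$ for some unit vector $w$ and some $\theta\in[0,1]$. In all cases $V$ is symmetric with eigenvalues in $[0,1]$, and
$$
\|\PK(x')-Vx'\|\le\|x'-x\|,\qquad x'\in\R^n.
$$
In particular, $Vx=\PK(x)$.
\end{lemma}

On $\D$ we need two more estimates for the linearization error.

\begin{lemma}\label{l:error}
For $x,x'\in\D$, with the notation \eqref{eq:split},
$$
\|\PK(x')-G(x)x'\|\le\min\left\{\sqrt{2r'(r'-t)},\ \frac{2\|x'-x\|^2}{\|x'\|}\right\}.
$$
\end{lemma}
\begin{proof}
Let $\theta':=(x_1'+r')/(2r')$ and $E:=\PK(x')-G(x)x'$. By \eqref{eq:Gx},
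$$
E=\left(\frac{r'-t}2,\ -\frac{x_1'}{r'}\,\frac{r'-t}2\,w+(\theta'-\theta)z\right),\qquad\mbox{so}\qquad \|E\|^2\le\frac{(r'-t)^2}2+(\theta'-\theta)^2\|z\|^2.
$$
The first bound follows from $|\theta'-\theta|\le1$ and $\|z\|^2=r'^2-t^2$. For the second, assume by homogeneity that $\|x'\|=1$, so that $r'\ge1/\sqrt2$, and put $\Delta:=\|x'-x\|$. If $\Delta\ge1/2$, apply Lemma~\ref{l:proj}. Otherwise $t>0$ and $\|z\|\le\Delta$, whence $r'-t\le\Delta^2/r'$. Also $2r'|\theta'-\theta|=|x_1'-x_1+(x_1/r)(r-r')|\le\sqrt2\Delta$. Thus $\|E\|^2\le\Delta^4/r'^2\le2\Delta^4$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The semi-smooth Newton method}\label{sec:newton}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout this section $T$ is symmetric and positive definite, and $L$ is any number with
$$
L\ge\max\{1,\|T^{-1}\|\}.
$$
By \cite[Theorem 3]{BFNP}, equation \eqref{eq:main} has a unique solution $x^*$ and the iteration \eqref{eq:newton} is well-defined. A {\it Newton sequence} is any sequence satisfying \eqref{eq:newton}, with arbitrary $x^0$ and arbitrary choices of $V^k$. By {\it step $k$} we mean the passage from $x^k$ to $x^{k+1}$. The step is called {\it curved} if $x^k\in\D$ and $V^k=G(x^k)$.

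If $b=0$, then $x^k=x^*=0$ for $k\ge1$. We therefore assume $b\ne0$ and write
$$
\Delta_k:=\|x^k-x^*\|/\|x^*\|.
$$
By positive homogeneity we may take $\|x^*\|=1$ in the proofs. Since $\PK$ is monotone, the function $F(x):=\PK(x)+Tx-b$ is strongly monotone with modulus $1/L$, and so
\begin{equation}\label{eq:eb}
\|x-x^*\|\le L\|F(x)\|,\qquad x\in\R^n.
\end{equation}
From \eqref{eq:newton} we get $[V^k+T](x^{k+1}-x^*)=\PK(x^*)-V^kx^*$. The right-hand side equals $(V-V^k)x^*$ for $V\in\partial_B\PK(x^*)$, and $\|V-V^k\|\le1$. Hence Lemma~\ref{l:proj} yields
\begin{equation}\label{eq:step}
\|x^{k+1}-x^*\|\le L\|\PK(x^*)-V^kx^*\|\le L\min\{\|x^k-x^*\|,\|x^*\|\}.
\end{equation}
Note also that
\begin{equation}\label{eq:res}
F(x^{k+1})=\PK(x^{k+1})-V^kx^{k+1}.
\end{equation}

Local quadratic convergence follows from \cite{QiSun} and the strong semi-smoothness of $\PK$ \cite{ChenSunSun}. We need a version whose radius depends only on $L$, and not on the dimension or on the distance from $x^*$ to the points where $\PK$ is not differentiable.

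\begin{theorem}\label{th:local}
If $\Delta_0\le1/(32L^3)$, then $\Delta_{k+1}\le16L\Delta_k^2$ for all $k$ with at most one exception, and $\Delta_k\le2^{-2^{k-1}}$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Call step $k$ {\it regular} if $\Delta_{k+1}\le16L\Delta_k^2$. Every step satisfies $\Delta_{k+1}\le L\Delta_k$. Hence, as long as at most one irregular step has occurred, we have $\Delta_k\le1/(32L^2)$ and $\Delta_{k+1}\le1/(32L)$, and regular steps at least halve the error.

By \eqref{eq:moreau}, $\dist(x^*,\K)^2+\dist(x^*,-\K)^2=1$. Let $\mathcal C\in\{\K,-\K\}$ be a cone nearest to $x^*$, and let $d:=\dist(x^*,\mathcal C)$. The iterates just considered do not belong to $-\mathcal C$. So each step is either curved or {\it flat}, which means that $x^k\in\mathcal C$ and $V^k$ is the matrix, $\Id$ or $0$, that agrees with $\PK$ on $\mathcal C$. By \eqref{eq:step} and \eqref{eq:moreau}, a flat step gives $\Delta_{k+1}\le Ld$.

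Suppose that $d=0$. A flat step then produces $x^*$, after which the sequence is constant. For a curved step with $x^{k+1}\in\D$, relations \eqref{eq:eb}, \eqref{eq:res} and Lemma~\ref{l:error} give $\Delta_{k+1}\le3L(\Delta_k+\Delta_{k+1})^2$. As $12L\Delta_{k+1}<1$, this forces $\Delta_{k+1}\le\Delta_k$, and the step is regular. A curved step with $x^{k+1}\notin\D$ is followed by a flat step. Thus at most one step is irregular.

Suppose that $d>0$. Then $x^*\in\D$, and curved steps satisfy $\Delta_{k+1}\le2L\Delta_k^2$ by \eqref{eq:step} and Lemma~\ref{l:error}. Let $j$ be the first flat step, if there is one. Then $d\le\Delta_j\le\Delta_0$. The point $x^{j+1}$ is not in $\mathcal C$, for otherwise \eqref{eq:res} would make it a solution lying in $\mathcal C$. Therefore step $j+1$ is curved and $\Delta_{j+2}\le2L^3d^2<d$. By induction, $\Delta_k<d$ and step $k$ is curved for all $k\ge j+2$. Again at most one step is irregular.

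Finally, $16L^2\Delta_k\le2^{-2^k}$ until the irregular step is taken, and $16L\Delta_k\le2^{-2^{k-1}}$ afterwards.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:global}
Let $T$ be symmetric and positive definite. Assume that $\e$ is an eigenvector of $T$ and that $b_1\le0$. Then, for every $x^0\in\R^n$, every Newton sequence converges Q-quadratically to $x^*$. Moreover, there is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$,
$$
\|x^k-x^*\|\le\varepsilon\|x^*\|\qquad\mbox{for all}\quad k\ge CL^{45}+\log_2\log_2(1/\varepsilon).
$$
\end{theorem}

We have made no attempt to optimize the exponent. The proof takes up the next two subsections. Until it is complete, the hypotheses of Theorem~\ref{th:global} are in force and $\|x^*\|=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{A family of potentials}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Write
$$
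T=\diag(\tau,S),\qquad b=(-\tau R,\,g),\qquad \kappa:=\frac{\tau}{2\tau+1},
$$
where $R\ge0$. From \eqref{eq:step}, $T^{-1}b=x^*+T^{-1}\PK(x^*)$ and $\tau\ge1/L$ we obtain
\begin{equation}\label{eq:bounds}
\|x^k\|\le2L\quad(k\ge1),\qquad R\le2L,\qquad \frac1{3L}\le\kappa<\frac12.
\end{equation}
When we discuss a single curved step, we denote it by $x\mapsto x'$ and use the notation of Section~\ref{sec:proj}. For a sequence we write $x^k=(x_1^k,y^k)$ and $r_k:=\|y^k\|$.

\begin{lemma}\label{l:reduced}
For $k\ge1$ we have $x^k\notin\K$. Thus step $k$ is either curved or a {\rm restart}, which means that $x^k\in-\K$ and $x^{k+1}=T^{-1}b$. A curved step satisfies
\begin{align}
g-Sy'&=\kappa(t-R)w+\theta z,\label{eq:red}\\
\frac{x_1'+r'}2&=\kappa(t-R)+\frac{r'-t}2\ \ge\ \kappa(r'-R).\label{eq:theta}
\end{align}
\end{lemma}
\begin{proof}
Let $k\ge1$. Then $x^k\ne0$, because $b\neq0$. If $x^k\in\K$, then $x_1^k>0$, and $(V^{k-1}x^k)_1\ge0$ by Lemma~\ref{l:proj} and \eqref{eq:Gx}. The first row of \eqref{eq:newton} then gives $b_1>0$, a contradiction.

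For a curved step, the first row of \eqref{eq:newton} reads $(x_1'+t)/2+\tau x_1'=-\tau R$, that is, $(x_1'+t)/2=\kappa(t-R)$. This gives \eqref{eq:theta}, since $\kappa<1/2$ and $r'\ge t$. The remaining rows give \eqref{eq:red}.
\end{proof}

Equation \eqref{eq:red} keeps its form when $R$ is replaced by a larger radius. Fix a {\it level} $a\ge R$. Put $\nu:=0$ if $a=R$ and $\nu:=\kappa(1-R/a)$ if $a>R$, and define
$$
m:=\kappa-\nu\ge0,\qquad B:=S+\nu\,\Id,\qquad c:=B^{-1}g.
$$
A curved step is {\it admissible at level $a$} if $\mu:=\theta-\nu\ge0$. Every curved step is admissible at level $R$. Since $ma=\kappa R$, an admissible step satisfies
\begin{equation}\label{eq:shift}
B(c-y')=m(t-a)w+\mu z,\qquad 0\le\mu\le1.
\end{equation}

Choose an orthonormal eigenbasis of $B$, with eigenvalues $s_i\ge1/L$. In this subsection a subscript $i$ denotes a coordinate in this basis. For $y\in\R^{n-1}$ and a unit vector $w$, let
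\begin{gather*}
Q(y):=\lng B(y-c),y-c\rng,\qquad U(y):=Q(y)+m\left[(a-\|y\|)^+\right]^2,\\
H(w):=\inf_{a\le a_1\le a_2}\ \sum_i s_i\left[(c_i-a_1w_i)(c_i-a_2w_i)\right]^+ .
\end{gather*}
Roughly speaking, $H(w)$ measures how far the ratios $c_i/w_i$ are from lying in $[a,\infty)$. The {\it potential at level $a$} is
$$
\Phi(y):=\begin{cases}H(y/\|y\|),& y\ne0\ \mbox{ and }\ \|y\|\ge a,\\ U(y),&\mbox{otherwise.}\end{cases}
$$
The choice $a_1=a_2=\|y\|$ shows that $0\le\Phi\le U$. We shall repeatedly {\it widen} an interval $[a_1,a_2]$ by a number $\gamma\ge0$, using the identity
\begin{equation}\label{eq:widen}
\big(c_i-(a_1-\gamma)w_i\big)\big(c_i-(a_2+\gamma)w_i\big)=(c_i-a_1w_i)(c_i-a_2w_i)-\gamma(a_2-a_1+\gamma)w_i^2.
\end{equation}
It shows, first of all, that we may take $a_1=a$ in the definition of $H$:
\begin{equation}\label{eq:h}
H(w)=\inf_{a_2\ge a}\sum_is_ih_i,\qquad h_i:=\left[(c_i-aw_i)(c_i-a_2w_i)\right]^+.
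\end{equation}

Admissible steps are divided into three types:
\begin{itemize}
\item[(A)] $r<a$ or $t\le a$;
\item[(B)] $r\ge a$, $t>a$ and $\mu t>m(t-a)$;
\item[(C)] $r\ge a$, $t>a$ and $\mu t\le m(t-a)$.
\end{itemize}
Type (A) does not increase the potential, and type (B) contracts it. Type (C) may increase it, but not beyond the minimum of $Q$ on the ball of radius $a$. These are the next three lemmas.

\begin{lemma}\label{l:A}
A step of type {\rm (A)} satisfies
\begin{equation}\label{eq:A1}
U(y')\le U(y)-\|y'-y\|^2/L
\end{equation}
and
\begin{equation}\label{eq:A2}
Q(y')+\bar m(a-t)^2\le\Phi(y),
\end{equation}
where $\bar m=m$ if $r<a$, and $\bar m=m+1/L$ if $r\ge a$. In particular, $\Phi(y')\le\Phi(y)$.
\end{lemma}
\begin{proof}
Expanding $Q$ at $y'$ and using \eqref{eq:shift} and $y'-y=(t-r)w+z$, we find
$$
Q(y)\ge Q(y')+2m(t-a)(t-r)+\|y'-y\|^2/L.
$$
Both for $r<a$ and for $t\le a\le r$ we have $2(t-a)(t-r)\ge(a-t)^2-[(a-r)^+]^2$. Hence
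$$
U(y)\ge Q(y')+m(a-t)^2+\|y'-y\|^2/L.
$$
Since $r'\ge t$, we also have $\Phi(y')\le U(y')\le Q(y')+m(a-t)^2$. This proves \eqref{eq:A1}, proves \eqref{eq:A2} for $r<a$, and shows that the last assertion follows from \eqref{eq:A2}.

It remains to prove \eqref{eq:A2} for $t\le a\le r$. Fix $a_2\ge a$, let $h_i$ be as in \eqref{eq:h}, and put
$$
\gamma:=a-t\ge0,\qquad f_i:=c_i-tw_i,\qquad p_i:=\frac{m\gamma w_i}{s_i},\qquad v_i:=\frac{\mu}{s_i+\mu}.
$$
Equation \eqref{eq:shift} reads $s_i(f_i-z_i)=\mu z_i-s_ip_i$. Therefore
\begin{equation}\label{eq:coord}
z_i=(1-v_i)(f_i+p_i),\qquad \mu z_i=v_is_i(f_i+p_i),\qquad c_i-y_i'=v_if_i-(1-v_i)p_i.
\end{equation}
We bound $f_i^2$ and $p_i^2$ separately.

Widening $[a,a_2]$ by $\gamma$ gives an interval $[t,t+\ell]$ with $\ell\ge2\gamma$. By \eqref{eq:widen}, $f_i(f_i-\ell w_i)\le h_i-\gamma^2w_i^2$. Since $\ell s_iw_ip_i\ge2m\gamma^2w_i^2$ and $s_i\ge1/L$, it follows that
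\begin{equation}\label{eq:f}
s_if_i^2\le s_ih_i+\ell s_iw_i(f_i+p_i)-(2m+1/L)\gamma^2w_i^2.
\end{equation}

Next, for every $\xi\ge0$,
$$
0\le h_i+2\xi w_i(c_i-aw_i)+\xi^2w_i^2.
$$
This is clear if $w_i(c_i-aw_i)\ge0$, and otherwise it follows from $h_i\ge(c_i-aw_i)^2$. Add $p_i^2$ to both sides and use $c_i-aw_i=f_i-\gamma w_i$ to get
$$
p_i^2\le h_i+2\xi w_i(f_i+p_i)-2\xi\gamma w_i^2+(\xi w_i-p_i)^2.
$$
Take $\xi=\lambda/s_i$, where $\lambda:=(m+1/L)\gamma$. Then $s_i(\xi w_i-p_i)^2=\gamma^2w_i^2/(L^2s_i)\le\gamma^2w_i^2/L$, and so
\begin{equation}\label{eq:p}
s_ip_i^2\le s_ih_i+2\lambda w_i(f_i+p_i)-(2m+1/L)\gamma^2w_i^2.
\end{equation}

Combine \eqref{eq:f} and \eqref{eq:p} with weights $v_i$ and $1-v_i$. By \eqref{eq:coord} and the convexity of the square,
$$
s_i(c_i-y_i')^2\le s_ih_i+(\ell\mu+2\lambda)w_iz_i-(2m+1/L)\gamma^2w_i^2 .
$$
The coefficient of $w_iz_i$ does not depend on $i$, and $\lng w,z\rng=0$. Summing over $i$ and taking the infimum over $a_2$, we obtain $Q(y')+(2m+1/L)\gamma^2\le H(w)=\Phi(y)$, which implies \eqref{eq:A2}.
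\end{proof}

\begin{lemma}\label{l:B}
A step of type {\rm (B)} satisfies $\Phi(y')\le\frac{L}{L+1}\Phi(y)$.
\end{lemma}
\begin{proof}
Here $\mu>0$, and $\alpha:=t-m(t-a)/\mu$ lies in $(0,t]$. Equation \eqref{eq:shift} reads $B(c-y')=\mu(y'-\alpha w)$, that is,
\begin{equation}\label{eq:convex}
y_i'=(1-v_i)c_i+v_i\alpha w_i,\qquad v_i:=\frac{\mu}{s_i+\mu}\le\frac{L}{L+1}.
\end{equation}
Since $r'\ge t>a$, we have $\Phi(y')=H(y'/r')\le Q(y')$. Fix $a_2\ge a$ and let $h_i$ be as in \eqref{eq:h}. It suffices to show that $\Phi(y')\le\sum_is_iv_ih_i$.

Suppose first that $\alpha\le a_2$. Widening $[a,a_2]$ by $(a-\alpha)^+$ gives an interval $[\alpha_1,\alpha_2]$ that contains $\alpha$, with $\alpha_1=\min\{a,\alpha\}\ge0$. The function
$$
\varphi_i(\xi):=\left(c_i-\frac{\alpha_1}{\alpha}\xi\right)\left(c_i-\frac{\alpha_2}{\alpha}\xi\right),\qquad\xi\in\R,
$$
is convex. It satisfies $\varphi_i(c_i)\le0$ and, by \eqref{eq:widen}, $\varphi_i(\alpha w_i)\le h_i$. Hence \eqref{eq:convex} gives $\varphi_i(y_i')\le v_ih_i$. Since $r'\ge\max\{a,\alpha\}$, we have $\alpha_1r'/\alpha\ge a$. So the pair $(\alpha_1r'/\alpha,\alpha_2r'/\alpha)$ is allowed in the infimum defining $H(y'/r')$, and
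$$
\Phi(y')\le\sum_is_i[\varphi_i(y_i')]^+\le\sum_is_iv_ih_i.
$$

Suppose now that $\alpha>a_2$. Widening $[a,a_2]$ by $\alpha-a_2$ gives an interval $[\alpha-\ell,\alpha]$ with $\ell>0$. With $f_i:=c_i-\alpha w_i$, identity \eqref{eq:widen} yields $f_i^2+\ell w_if_i\le h_i$. Since $c_i-y_i'=v_if_i$ and $v_i^2\le v_i$,
$$
(c_i-y_i')^2+\ell w_i(c_i-y_i')\le v_ih_i.
$$
Multiply by $s_i$ and sum. By \eqref{eq:shift}, the result is $Q(y')+\ell m(t-a)\le\sum_is_iv_ih_i$. As $t>a$, the proof is complete.
\end{proof}

\begin{lemma}\label{l:C}
A step of type {\rm (C)} satisfies $\Phi(y')\le Q(y')$ and, for all $\bar y\in\R^{n-1}$,
$$
Q(\bar y)\ge Q(y')+\|\bar y-y'\|^2/L-2\|B(c-y')\|\,(\|\bar y\|-a)^+ .
$$
\end{lemma}
\begin{proof}
The first claim holds because $r'\ge t>a$. By \eqref{eq:shift}, $B(c-y')=\mu y'+\lambda w$ with $\lambda:=m(t-a)-\mu t\ge0$. If $\|\tilde y\|\le a$, then
$$
\lng B(c-y'),y'-\tilde y\rng\ge\mu r'(r'-a)+\lambda(t-a)\ge0.
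$$
Take for $\tilde y$ the projection of $\bar y$ onto the ball of radius $a$, and use the expansion $Q(\bar y)\ge Q(y')+2\lng B(c-y'),y'-\bar y\rng+\|\bar y-y'\|^2/L$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Global convergence}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
All restarts lead to the same point, so a second restart would allow a cycle. The potential at level $R$ rules this out.

\begin{proposition}\label{pr:restart}
If step $j\ge1$ is a restart, then either $x^{j+1}=x^*$ or all later steps are curved.
\end{proposition}
\begin{proof}
We work at level $a=R$, where $x^{j+1}=T^{-1}b=(-R,c)$. If $\|c\|\le R$, this point lies in $-\K$ and solves \eqref{eq:main}. Otherwise $Q_0:=\min\{Q(\bar y):\|\bar y\|\le R\}$ is positive. We show by induction that
$$
x^k\notin-\K\qquad\mbox{and}\qquad\Phi(y^k)<Q_0,\qquad k>j.
$$
This holds for $k=j+1$, since $\Phi(c)\le U(c)=0$. If it holds for $k$, then step $k$ is curved, hence admissible. For type (A), Lemma~\ref{l:A} gives $\Phi(y^{k+1})<Q_0$ and $Q(y^{k+1})<Q_0$, and the latter implies $r_{k+1}>R$. For types (B) and (C) we have $r_{k+1}\ge t>R$, and Lemmas~\ref{l:B} and~\ref{l:C} give $\Phi(y^{k+1})<Q_0$. In all cases, $r_{k+1}>R$ and \eqref{eq:theta} imply $x^{k+1}\notin-\K$.
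\end{proof}

Put $\sigma:=2^{-12}L^{-9}$, and call a curved step {\it long} if $r'-t>\sigma$.

\begin{proposition}\label{pr:long}
If steps $k_0,\ldots,k_1$ are all long and $k_0\ge1$, then $k_1-k_0=O(L^{45})$.
\end{proposition}
\begin{proof}
Let $\eta:=\sigma^2/(12L)$, $\delta:=\sigma^2/(16L^2)$ and
$$
N_1:=\left\lceil24L^4/\sigma^2\right\rceil,\qquad N_2:=\left\lceil(L+1)\ln(6L^3/\eta)\right\rceil,\qquad N:=N_1N_2.
$$
We say that a level $a$ {\it holds from} $j\ge k_0$ if either $a=R$, or $a>R$ and for all $j\le k\le k_1$ we have $r_k\ge a$ and step $k$ is admissible at level $a$. We claim that, in this case,
\begin{equation}\label{eq:claim}
r_{k+1}>a+\delta,\qquad j+N\le k\le k_1.
\end{equation}

To prove the claim, assume $j+N\le k_1$ and work at level $a$. For $k\ge1$, the vector $B(c-y^k)$ consists of the last $n-1$ components of $(V^{k-1}-\nu\,\Id)x^k$. Thus \eqref{eq:bounds} gives $\|B(c-y^k)\|\le2L$ and $Q(y^k)\le4L^3$. For $j\le k\le k_1$, the second term of $U(y^k)$ vanishes if $a>R$ and is at most $\kappa R^2\le2L^2$ if $a=R$. Hence
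$$
\Phi(y^k)\le U(y^k)\le6L^3,\qquad j\le k\le k_1.
$$
A long step has $\sigma<(r'-r)+(r-t)\le2\|y'-y\|$. By \eqref{eq:A1}, a long step of type (A) lowers $U$ by more than $\sigma^2/(4L)$. So there cannot be $N_1$ consecutive steps of type (A), and steps $j,\ldots,j+N-1$ include at least $N_2$ steps of type (B) or (C).

Let $Q_\delta:=\min\{Q(\bar y):\|\bar y\|\le a+\delta\}$. A long step of type (C) has $r'>a+\sigma$. Since $\delta<\sigma/2$, Lemma~\ref{l:C} gives
$$
Q_\delta\ge Q(y')+(\sigma-\delta)^2/L-4L\delta>Q(y')\ge\Phi(y').
$$
Steps of types (A) and (B) do not increase $\Phi$. If no step of type (C) occurs, then $N_2$ steps of type (B) bring $\Phi$ down to $\eta$ or less. Consequently,
\begin{equation}\label{eq:alt}
\Phi(y^k)\le\eta\quad\mbox{or}\quad\Phi(y^k)<Q_\delta,\qquad\qquad j+N\le k\le k_1.
\end{equation}
Consider a step $k$ in this range. If $t>a$, then $r'>a+\sigma$. If $t\le a$, the step has type (A). The number $\bar m$ in \eqref{eq:A2} is then at least $1/(3L)$, because $r<a$ is possible only when $a=R$ and $m=\kappa$. The first alternative in \eqref{eq:alt} therefore gives $a-t\le\sigma/2$, and so $r'>a+\sigma/2$. The second gives $Q(y')<Q_\delta$, and so $r'>a+\delta$. This proves \eqref{eq:claim}.

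Now let $j+N+1\le k\le k_1$. By \eqref{eq:claim}, $r_k>a+\delta$. By \eqref{eq:theta} applied to step $k-1$, the parameter $\theta$ of $x^k$ is at least $\kappa(1-R/r_k)\ge\kappa(1-R/(a+\delta))$. Thus level $a+\delta$ holds from $j+N+1$. Level $R$ holds from $k_0$, and $r_k\le2L$ for all $k\ge1$. Therefore
$$
k_1-k_0\le(N+1)\lceil2L/\delta\rceil=O\big(L^8\sigma^{-4}\ln(2L)\big)=O(L^{45}). \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Consider a curved step $k\ge1$ that is not long. If $x^{k+1}\in\D$, then \eqref{eq:eb}, \eqref{eq:res}, \eqref{eq:bounds} and Lemma~\ref{l:error} give
$$
\Delta_{k+1}\le L\sqrt{4L\sigma}=\frac1{32L^3}.
$$
If $x^{k+1}\notin\D$, then step $k+1$ is a restart, by Lemma~\ref{l:reduced}.

By Proposition~\ref{pr:restart}, there is at most one restart before $x^*$ is reached. Hence, as long as the errors exceed $1/(32L^3)$, all steps are long except possibly step $0$, the restart, and the step before the restart. The long steps form at most two blocks. By Proposition~\ref{pr:long}, $\Delta_j\le1/(32L^3)$ for some $j=O(L^{45})$. It remains to apply Theorem~\ref{th:local} to the sequence starting at $x^j$.
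\end{proof}

Global convergence survives a small violation of both hypotheses.

\begin{corollary}\label{c:robust}
Let $T$ be symmetric and positive definite with eigenvector $\e$. There is $\varepsilon_0>0$ with the following property. If $\widetilde T$ is symmetric, $\|\widetilde T-T\|\le\varepsilon_0$ and $\tilde b_1\le\varepsilon_0\|\tilde b\|$, then every Newton sequence for the data $(\widetilde T,\tilde b)$ converges Q-quadratically to the solution.
\end{corollary}
\begin{proof}
Otherwise there are symmetric positive definite $T_j\to T$ with $\|T_j^{-1}\|\le2L$, unit vectors $b^j\to b$ with $b_1\le0$, and Newton sequences $\{x^{k,j}\}_k$ for $(T_j,b^j)$ for which the conclusion fails. By a diagonal argument we may assume that, for each $k$, the matrices $V^{k,j}$ converge as $j\to\infty$. Then $x^{k,j}\to x^k$ for each $k\ge1$. Since $\partial_B\PK$ has closed graph, $\{x^k\}_{k\ge1}$ is a Newton sequence for $(T,b)$. By Theorem~\ref{th:global} it converges to the solution $x^*\ne0$ for these data. By \eqref{eq:eb}, the solutions for $(T_j,b^j)$ also converge to $x^*$. So for some $k$ and all large $j$, the point $x^{k,j}$ satisfies the hypothesis of Theorem~\ref{th:local} with $2L$ in place of $L$. This is a contradiction.
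\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The examples below are given for $n=3$. They extend to $n>3$ on replacing $T$ by $\diag(T,\Id)$ and padding the vectors with zeros. The first one disproves the conjecture of \cite{BFNP}. It has $b_1<0$, so it also shows that the eigenvector hypothesis in Theorem~\ref{th:global} is needed.

\begin{example}\label{ex:three}
Let
$$
T=\frac1{100}\begin{bmatrix}2&-1&5\\-1&8&11\\5&11&37\end{bmatrix},\qquad b=\frac1{100}\begin{bmatrix}-104\\217\\17\end{bmatrix}.
$$
The leading principal minors of $100\,T$ are $2$, $15$ and $3$, so $T$ is positive definite. The points
$$
x^1=\begin{bmatrix}-1\\2\\0\end{bmatrix},\qquad x^2=\frac1{5963}\begin{bmatrix}-167413\\166476\\-14400\end{bmatrix},\qquad x^3=\begin{bmatrix}299\\202\\-100\end{bmatrix}
$$
lie in the interiors of $\D$, $-\K$ and $\K$, respectively. We have
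$$
G(x^1)+T=\frac1{100}\begin{bmatrix}52&49&5\\49&58&11\\5&11&62\end{bmatrix},
$$
and multiplying out gives $[\Id+T]x^1=[G(x^1)+T]x^2=Tx^3=b$. Thus the method cycles through $x^1,x^2,x^3$. It enters this cycle from every starting point in $\inte\K\cup\inte(-\K)$, including the point $T^{-1}b$ used in the experiments of \cite{BFNP}. Since the three points are interior to their regions, a cycle of the same kind exists for all data near $(T,b)$.
\end{example}

The sign condition is needed too, even for diagonal matrices. This contrasts with the orthant, where a positive diagonal $T$ gives termination in two steps \cite[Proposition 2.2]{ABH22}.

\begin{example}\label{ex:four}
Let $\rho:=-196027/209000$, $\rho':=166575/209000$ and $s:=465/418000$. The points
$$
u:=(13\rho,\,5,\,12),\qquad v:=(25\rho',\,7,\,-24)
$$
lie in $\inte\D$. Let a bar denote a change of sign of the last coordinate. From \eqref{eq:Gx} and the identities
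$$
\tfrac{25}{26}\rho'-\tfrac{85}{338}\rho=\tfrac{21}{625}\rho'-\tfrac{26}{25}\rho=1+2s
$$
we find
$$
p:=G(u)v=(0.2318\ldots,\ 0.5387\ldots,\ 24s),\qquad p':=G(v)\bar u=(0.3634\ldots,\ 1.3438\ldots,\ 12s).
$$
The numbers $\tau_i:=(p_i'-p_i)/(v_i-u_i)$, $i=1,2$, are positive. Put $T:=\diag(\tau_1,\tau_2,s)$ and $b:=p+Tv$. Then $b=p'+T\bar u$, $b_1>0$ and $b_3=0$. Hence the method maps $u$ to $v$ and $v$ to $\bar u$. By symmetry it cycles through $u,v,\bar u,\bar v$.
\end{example}

The last example shows that, under the hypotheses of Theorem~\ref{th:global}, the worst-case number of iterations does grow as a power of $\|T^{-1}\|$.

\begin{example}\label{ex:slow}
Let $T=\diag(1,s,2s)$ with $s>0$ small, and let $b=-\e$. Then $x^*=-\e$, $\|T^{-1}\|=1/s$, $R=1$ and $g=0$. Consider a curved step with
$$
w=(\cos\phi,\sin\phi),\quad\phi\in[\pi/8,3\pi/8],\qquad\theta=\xi s^{2/3},\quad\xi\in I:=[1/8,1].
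$$
Solving \eqref{eq:red} gives $t=1+O(s)$ and $\|z\|=s^{1/3}(\sin(2\phi)/(2\xi)+o(1))$, uniformly as $s\to0$. By \eqref{eq:theta}, for small $s$ the next iterate lies in $\inte\D$, and its parameters satisfy
$$
r'\ge\frac12,\qquad|\phi'-\phi|\le5s^{1/3},\qquad\xi'=\frac{\sin^2(2\phi)}{16\xi^2}+o(1).
$$
In particular, $\xi'>1$ if $\xi=1/8$, and $\xi'<1/8$ if $\xi=1$.

Start with $\phi_0=\pi/4$ and $\xi_0\in I$. While the $\xi_k$ remain in $I$, the angles $\phi_k$ remain in $[\pi/8,3\pi/8]$ for $k\le s^{-1/3}/13$. For these $k$, the intermediate value theorem gives compact intervals $I=I_0\supset I_1\supset\cdots$ such that $\xi_0\mapsto\xi_k$ maps $I_k$ onto $I$. Hence some Newton sequence satisfies $\|x^k-x^*\|\ge\|x^*\|/2$ for all $1\le k\le\|T^{-1}\|^{1/3}/13$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to the linear second order cone complementarity problem}\label{sec:lcp}
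%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $M$ be symmetric and positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ and condition number $\chi:=\lambda_{\max}/\lambda_{\min}$. An automorphism of $\K$ transforms \eqref{eq:lcp} into an equivalent problem, but it may change the behavior of the Newton method. We use this freedom to meet the hypotheses of Theorem~\ref{th:global}.

Let $J:=\diag(1,-\Id)$, and let $u=(u_1,\bar u)$ be a minimizer in
$$
\omega:=\min\left\{\lng Mu,u\rng~:~\lng Ju,u\rng=1,\ u_1>0\right\}.
$$
The minimum is attained, and $Mu=\omega Ju$. This eigenpair of the pencil $M-\lambda J$ is already central in \cite{YangYuan,ZhangYang}, where it serves to locate the multiplier of the solution. Here it determines the {\it Lorentz boost}
\begin{equation}\label{eq:boost}
\Lambda:=\begin{bmatrix}u_1&\bar u^\top\\ \bar u&\Id+\bar u\bar u^\top/(1+u_1)\end{bmatrix}.
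\end{equation}
Matrices of this form are the usual scalings of interior point methods for $\K$, see \cite{MonteiroTsuchiya}.

\begin{lemma}\label{l:boost}
We have $\Lambda\K=\K$, $\Lambda\e=u$ and $\Lambda M\Lambda\e=\omega\e$. All eigenvalues of $\Lambda M\Lambda$ lie in $[\lambda_{\min},\lambda_{\max}]$.
\end{lemma}
\begin{proof}
Clearly $\Lambda\e=u$, and a direct computation using $u_1^2-\|\bar u\|^2=1$ gives $\Lambda J\Lambda=J$. So $\Lambda$ permutes the two components $\inte\K$ and $\inte(-\K)$ of the set $\{x:\lng Jx,x\rng>0\}$. As $u\in\inte\K$, we get $\Lambda\K=\K$. Next, $\Lambda M\Lambda\e=\omega\Lambda J\Lambda\e=\omega\e$. Thus $\Lambda M\Lambda$ is block diagonal, and its eigenvalues are the absolute values of those of $J\Lambda M\Lambda=\Lambda^{-1}JM\Lambda$. Finally, if $JMv=\lambda v$ with $v\ne0$, then $|\lambda|=\|Mv\|/\|v\|\in[\lambda_{\min},\lambda_{\max}]$.
\end{proof}

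Given $q\in\R^n$, define
\begin{equation}\label{eq:beta}
\beta:=\begin{cases}2/\lambda_{\min},&\lng q,u\rng\ge0,\\ 1/(2\lambda_{\max}),&\lng q,u\rng<0,\end{cases}
\qquad\widehat M:=\beta\Lambda M\Lambda,\qquad\hat q:=\beta\Lambda q.
\end{equation}
The equation and the iteration proposed in \cite[Section 3]{BFNP}, written for these data, are
\begin{equation}\label{eq:lcpeq}
[\widehat M-\Id]\PK(x)+x=-\hat q
\end{equation}
and
\begin{equation}\label{eq:lcpnewton}
\left[[\widehat M-\Id]V^k+\Id\right]x^{k+1}=-\hat q,\qquad V^k\in\partial_B\PK(x^k),\qquad k=0,1,\ldots.
\end{equation}

\begin{theorem}\label{th:lcp}
Let $M$ be any symmetric positive definite matrix and let $q\in\R^n$. Equation \eqref{eq:lcpeq} has a unique solution $x^*$, and $\Lambda\PK(x^*)$ solves \eqref{eq:lcp}. For every $x^0\in\R^n$, every sequence generated by \eqref{eq:lcpnewton} is well-defined and converges Q-quadratically to $x^*$. Moreover, there is an absolute constant $C'$ such that, for $0<\varepsilon\le1/2$,
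$$
\|x^k-x^*\|\le\varepsilon\|x^*\|\qquad\mbox{for all}\quad k\ge C'\chi^{45}+\log_2\log_2(1/\varepsilon).
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{l:boost}, $\e$ is an eigenvector of $\widehat M$, and $\hat q_1=\beta\lng q,u\rng$.

Suppose that $\lng q,u\rng\ge0$. The eigenvalues of $\widehat M$ lie in $[2,2\chi]$. Put $T:=[\widehat M-\Id]^{-1}$ and $b:=-T\hat q$. Multiplication by $T$ turns \eqref{eq:lcpeq} and \eqref{eq:lcpnewton} into \eqref{eq:main} and \eqref{eq:newton}.

Suppose that $\lng q,u\rng<0$. The eigenvalues of $\widehat M^{-1}$ lie in $[2,2\chi]$. Put $\tilde x:=-x$, $\tilde x^k:=-x^k$ and $\widetilde V^k:=\Id-V^k\in\partial_B\PK(\tilde x^k)$. By \eqref{eq:moreau}, multiplication by $-\widehat M^{-1}$ turns \eqref{eq:lcpeq} and \eqref{eq:lcpnewton} into
\begin{equation}\label{eq:dual}
[\widehat M^{-1}-\Id]\PK(\tilde x)+\tilde x=\widehat M^{-1}\hat q,\qquad\left[[\widehat M^{-1}-\Id]\widetilde V^k+\Id\right]\tilde x^{k+1}=\widehat M^{-1}\hat q.
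\end{equation}
These are equivalent to \eqref{eq:main} and \eqref{eq:newton} with $T:=[\widehat M^{-1}-\Id]^{-1}$ and $b:=T\widehat M^{-1}\hat q$.

In both cases $T$ is symmetric and positive definite with eigenvector $\e$, $b_1\le0$ and $\|T^{-1}\|\le2\chi$. Hence \eqref{eq:lcpeq} has a unique solution, the iteration is well-defined, and Theorem~\ref{th:global} applies with $L=2\chi$.

Finally, let $p:=\Lambda\PK(x^*)\in\K$. By \eqref{eq:lcpeq} and \eqref{eq:moreau},
$$
\beta\Lambda(Mp+q)=\widehat M\PK(x^*)+\hat q=\PK(-x^*).
$$
Thus $Mp+q\in\K$ and $\beta\lng Mp+q,p\rng=\lng\PK(-x^*),\PK(x^*)\rng=0$.
\end{proof}

\begin{remark}
The boost is computed once for all $q$, from one extreme eigenvector of a symmetric definite pencil. It differs from $\Id$ by a matrix of rank at most two, and by Lemma~\ref{l:boost} it never worsens the condition number. An approximate eigenvector is enough. Indeed, if $u$ is replaced in \eqref{eq:boost} and \eqref{eq:beta} by a sufficiently close $\tilde u$ with $\lng J\tilde u,\tilde u\rng=1$, then the data $(T,b)$ built in the proof satisfy the hypotheses of Corollary~\ref{c:robust} for every $q$. So global and quadratic convergence is retained.
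\end{remark}

\begin{remark}\label{r:abh}
Theorem 4.3 in the January 2024 version of \cite{ABH24} states that \eqref{eq:lcpnewton} converges globally whenever $\widehat M$ is positive definite, $\widehat M-\Id$ is invertible and $\|\widehat M-\Id\|<1$. This would allow one to solve every symmetric positive definite problem just by taking $\beta$ small. However, that statement needs a further hypothesis, such as the positive definiteness of $\widehat M-\Id$ required in \cite[Theorem 5]{BFNP}. To see this, take $T$ from Example~\ref{ex:three} and let $\widehat M=T[\Id+T]^{-1}$ and $\hat q=(-1,2,0)$. The eigenvalues of $\widehat M$ lie in $(0,1)$, yet by \eqref{eq:dual} the iteration cycles through $-x^1,-x^2,-x^3$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}\label{sec:final}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For symmetric positive definite problems over the second order cone, the cycles of the semi-smooth Newton method are an effect of the coordinates, and one linear change of variables removes them all. This property does not extend to all symmetric cones, which bears on the last question of \cite{BFNP}. The automorphisms of $\R^3_+$ are products of permutations and positive diagonal matrices. They leave the sign patterns of the Newton iterates unchanged up to relabeling, so the cycle of \cite[Example 1]{ABH22} survives every such change of variables.

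Two questions remain. The best exponent of $L$ in Theorem~\ref{th:global} lies between $1/3$ and $45$, and our worst-case bound does not account for the very small iteration counts reported in \cite{BFNP} for random data. Also, the potentials rely on an orthonormal eigenbasis, so the proof does not cover nonsymmetric positive definite matrices.

\end{document}
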